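# On the solution existence of variational inequalities that are pseudomonotone up to an angle

Claude

*Autonomous unpublished manuscript*

**Abstract** Kien, Yao and Yen extended the Facchinei–Pang solvability conditions for pseudomonotone variational inequalities to reflexive Banach spaces. We ask how much pseudomonotonicity their theorem needs, measuring the defect by the sine $\varepsilon$ of an angle. For general continuous operators no defect is allowed: for every $\varepsilon>0$, every closed convex subset of a reflexive space that is not boundedly compact carries an unsolvable $\varepsilon$-pseudomonotone problem satisfying the conditions. For potential operators the conditions remain sufficient, and an angular version of them is necessary and sufficient, provided that $\varepsilon<1$ and $\varepsilon\kappa(X)<1$, where $\kappa(X)$ is the Kottman constant of the space. This bound is sharp in $\ell_p$, $1<p<\infty$. In particular, the critical angle for potential operators in $\ell_2$ is $\pi/4$.

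**Keywords** Variational inequality · Pseudomonotone operator · Potential operator · Solution existence · Kottman constant

## 1 Introduction

Many optimality and equilibrium conditions take the form of a variational inequality (VI) or a generalized variational inequality (GVI). Throughout, $X$ is a real reflexive Banach space, $K\subset X$ is nonempty, closed and convex, and $\Phi:K\rightrightarrows X^*$ has nonempty values. The problem $\mathrm{GVI}(K,\Phi)$ asks for $x\in K$ and $x^*\in\Phi(x)$ with $\langle x^*,y-x\rangle\ge0$ for all $y\in K$. For a single-valued operator $F$ we write $\mathrm{VI}(K,F)$. Consider the following statements.

**(a)** For some $x^{\rm ref}\in K$, the set $L_<(\Phi,x^{\rm ref})=\{x\in K:\inf_{x^*\in\Phi(x)}\langle x^*,x-x^{\rm ref}\rangle<0\}$ is bounded.

**(b)** For some open ball $\Omega$ and some $x^{\rm ref}\in\Omega\cap K$, one has $\langle x^*,x-x^{\rm ref}\rangle\ge0$ whenever $x\in K\cap\partial\Omega$ and $x^*\in\Phi(x)$.

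**(c)** $\mathrm{GVI}(K,\Phi)$ is solvable.

Taking a large ball shows that (a) implies (b). For continuous maps in $\mathbb R^n$, Facchinei and Pang [11] proved that (b) implies (c). They also proved the equivalence of all three statements when the map is pseudomonotone in the sense of Karamardian [12], that is, when $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge0$. Kien, Yao and Yen obtained the infinite-dimensional version.

**Theorem 1.1** ([13, Theorem 3.1]) *If $F:K\to X^*$ is pseudomonotone and continuous on finite-dimensional subspaces, then* (a), (b) *and* (c) *are equivalent for $\mathrm{VI}(K,F)$.*

They asked whether pseudomonotonicity can be omitted, and gave a counterexample on the unit ball of a Hilbert space [13, Example 3.1]. This leaves open how far the hypothesis can be weakened. Existence theorems are available for quasimonotone operators [2,5]. Generalized monotonicity has also been relaxed by error terms proportional to $\|x-y\|^2$ [4,8], and monotonicity by error terms proportional to $\|x-y\|$ [16]. Such errors change when $F$ is multiplied by a positive function, whereas pseudomonotonicity and (a)–(c) do not. We therefore measure the defect by an angle, which has the same invariance (Definition 1.1).

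The paper is organized as follows. In Sect. 2 we show that, for general continuous operators, the implication (a) $\Rightarrow$ (c) tolerates no positive angle unless $K$ is boundedly compact. In Sect. 3 we show that potential operators tolerate a positive angle, and we find its exact value in $\ell_p$. These existence results require neither weak lower semicontinuity of the potential nor pseudomonotonicity in the sense of Brézis (Example 3.3).

The construction in Sect. 2 superposes, at infinitely many scales, a fixed-point free map of Lin and Sternfeld [15]. Section 3 combines Ekeland's principle [10] with the idea of an asymptotic center [9]. Replacing convexity by a scale-free defect goes back to Michael's paraconvex sets [17]. Smooth functions violating Rolle's theorem are well known (see [3]); the point of Examples 3.1 and 3.2 is their control of angles.

We now fix the terminology. Let $N_K(x)$ be the normal cone of convex analysis and put $\Phi_K(x)=\Phi(x)+N_K(x)$. Thus $x$ is a solution exactly when $0\in\Phi_K(x)$.

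**Definition 1.1** Let $0\le\varepsilon<1$. The operator $\Phi$ is *$\varepsilon$-pseudomonotone* if, for all $x,y\in K$, $x^*\in\Phi_K(x)$ and $y^*\in\Phi_K(y)$,
$$\langle y^*,x-y\rangle\ge\varepsilon\|y^*\|\|x-y\|\ \Longrightarrow\ \langle x^*,x-y\rangle\ge-\varepsilon\|x^*\|\|x-y\|.\tag{1.1}$$
It is *$\varepsilon$-quasimonotone* if (1.1) is required only when its premise is a strict inequality.

For $\varepsilon=0$ these are the usual notions. In a Hilbert space, with $\varepsilon=\sin\theta$ and nonzero vectors, (1.1) says that if $x-y$ makes an angle at most $\pi/2-\theta$ with $y^*$, then it makes an angle at most $\pi/2+\theta$ with $x^*$.

The normal cones play no role when $K=X$. In general they are needed: without them, adding a large functional that is constant on $K$ would make every bounded operator satisfy (1.1) for any given $\varepsilon>0$.

The angular version of (a) is the following.

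**(a$_\varepsilon$)** For some $x^{\rm ref}\in K$, the set
$$L_\varepsilon(\Phi,x^{\rm ref})=\{x\in K:\langle x^*,x-x^{\rm ref}\rangle<-\varepsilon\|x^*\|\|x-x^{\rm ref}\|\text{ for some }x^*\in\Phi_K(x)\}$$
is bounded.

Note that $L_\varepsilon\subset L_0=L_<$. We shall also use a standard fact.

**Lemma 1.1** *Under* (b), *every solution of $\mathrm{GVI}(K\cap\bar\Omega,\Phi)$ solves $\mathrm{GVI}(K,\Phi)$.*

*Proof* Let $x$ minimize $x^*\in\Phi(x)$ over $K\cap\bar\Omega$. If $x\in\partial\Omega$, then $x^{\rm ref}$ is also a minimizer, by (b). So some minimizer lies in $\Omega$, and by convexity the minimum is the minimum over $K$. □

## 2 VIs with continuous operators

In this section continuity refers to the norm topologies. We call $K$ *boundedly compact* if it meets every closed ball in a compact set.

**Theorem 2.1** *The following properties of $K$ are equivalent.*

(i) *$K$ is boundedly compact.*

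(ii) (b) *implies* (c) *for every continuous $F:K\to X^*$.*

(iii) *For some $\varepsilon\in(0,1)$,* (a) *implies* (c) *for every continuous $\varepsilon$-pseudomonotone $F:K\to X^*$.*

We first construct an operator on a suitable subset of $K$.

**Lemma 2.1** *If $K$ is not boundedly compact, it contains a nonempty bounded closed convex set $C$ with the following property. For every $M>0$ there is a continuous $F_0:C\to X^*$ such that*
$$|\langle F_0(x)-F_0(y),x-y\rangle|\le\|x-y\|\quad\forall x,y\in C,\tag{2.1}$$
$$\forall x\in C\ \ \exists z\in C:\quad\langle F_0(x),x-z\rangle>M\|x-z\|.\tag{2.2}$$

*Proof* After a translation, $K$ contains $0$ and a weakly null sequence whose norms are bounded away from zero. By the Bessaga–Pełczyński selection principle [1], we may assume that the sequence is basic. Enumerate it as $(e_{j,n})_{j,n\ge1}$, and extend its coefficient functionals to a bounded family $(e^*_{j,n})$ in $X^*$.

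The set $\Delta=\{a\in c_0:a_n\ge0,\ \sum_n a_n\le1\}$ is closed, convex and noncompact. By [15], every such subset of a Banach space has a Lipschitz self-map whose displacements are bounded away from zero. So there are $\gamma>0$ and $T:\Delta\to\Delta$, Lipschitz for $\|\cdot\|_\infty$, with $\|Ta-a\|_\infty\ge2\gamma$ for all $a$. Put
$$g_n(a)=\operatorname{sgn}(t)(|t|-\gamma)^+,\qquad\text{where }t=(Ta-a)_n.$$
Since $\|Ta-a\|_1\le2$, the vector $g(a)$ has at most $2/\gamma$ nonzero coordinates. Hence $g$ is Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$. Moreover,
$$\|g(a)\|_1\le2,\qquad\sum_ng_n(a)(Ta-a)_n\ge2\gamma^2.\tag{2.3}$$

Define
$$C=\Big\{\sum_j2^{-j}\sum_na^j_ne_{j,n}:\ a^j\in\Delta\text{ for all }j\Big\}.$$
This is a bounded convex subset of $K$. It is closed, since it consists of those $x$ in the closed span of the $e_{j,n}$ for which every $a^j(x):=(2^j\langle e^*_{j,n},x\rangle)_n$ belongs to $\Delta$.

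Put $\varphi_j(x)=\sum_ng_n(a^j(x))e^*_{j,n}$. There is a constant $b$ such that, for all $j$ and all $x,y,z\in C$,
$$\|\varphi_j(x)\|\le b,\quad\|\varphi_j(x)-\varphi_j(y)\|\le b2^j\|x-y\|,\quad|\langle\varphi_j(z),x-y\rangle|\le2^{1-j}.\tag{2.4}$$

Fix $M'>0$. Let $U_N$ be the set of $x\in C$ for which some $z\in C$ satisfies
$$\sum_{j\le N}\langle\varphi_j(x),z-x\rangle-\sum_{j>N}|\langle\varphi_j(x),z-x\rangle|>M'\|z-x\|.\tag{2.5}$$
The series converges uniformly by (2.4), so $U_N$ is open in $C$.

These sets cover $C$. Indeed, given $x\in C$, put
$$w_j=\sum_n\big(Ta^j(x)-a^j(x)\big)_ne_{j,n}.$$
For each $\xi\in X^*$ we have $|\langle\xi,w_j\rangle|\le2\sup_n|\langle\xi,e_{j,n}\rangle|\to0$ as $j\to\infty$. By Mazur's theorem, some convex combination $w=\sum_{j\le N}t_jw_j$ satisfies $M'\|w\|<2\gamma^2$. The point $z=x+2^{-N}w$ belongs to $C$, and (2.3) gives (2.5).

Now put
$$E_j=C\setminus\bigcup_{N<j}U_N,\qquad\chi_j(x)=\big(1-2^j\operatorname{dist}(x,E_j)\big)^+,\qquad F_1=-\sum_j\chi_j\varphi_j,$$
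with $\chi_j=0$ if $E_j$ is empty. Given $x\in C$, let $N$ be the least index with $x\in U_N$. For $j>N$ the set $E_j$ misses $U_N$, so all but finitely many $\chi_j$ vanish on a fixed neighborhood of $x$. Thus $F_1$ is continuous. For $j\le N$ we have $\chi_j(x)=1$, so (2.5) yields
$$\langle F_1(x),x-z\rangle>M'\|x-z\|.$$

Each $\chi_j$ is $2^j$-Lipschitz. Writing $t=\|x-y\|$, we get from (2.4)
$$|\langle F_1(x)-F_1(y),x-y\rangle|\le b'\sum_j\min\{2^{-j},2^jt^2\}\le4b't,$$
where $b'$ does not depend on $M'$. Take $M'=4b'M$ and $F_0=F_1/(4b')$. □

*Proof of Theorem 2.1* A VI with a continuous operator on a nonempty compact convex set is solvable [6]. Hence (i) implies (ii) by Lemma 1.1. Clearly (ii) implies (iii). Suppose that (i) fails and fix $\varepsilon\in(0,1)$. We construct a counterexample to (iii).

An equivalent renorming changes the products $\|x^*\|\|x\|$ by at most a fixed factor. Since $\varepsilon$ is arbitrary, the Troyanski–Asplund theorem lets us assume that $X$ and $X^*$ are locally uniformly convex (see [19, Chap. 32]). Put $\delta=\varepsilon/8$ and $M=11/\varepsilon$, and take $C$ and $F_0$ from Lemma 2.1.

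The duality map $J$ and the metric projection $P$ onto $C$ are single-valued and continuous. Let
$$d(x)=\|x-Px\|,\qquad H(x)=J(x-Px),\qquad V(x)=F_0(Px).$$
Then $\|H(x)\|=d(x)$, $\langle H(x),x-Px\rangle=d(x)^2$ and $H(x)\in N_C(Px)$. Consequently
$$\langle H(x),y-x\rangle\le d(x)\big(d(y)-d(x)\big)\quad\forall x,y\in X.\tag{2.6}$$
In particular, $H$ is monotone.

*Step 1: the operator.* The set
$$W=\{x\in K:\langle V(x),x-z\rangle>M\|x-z\|\text{ for some }z\in C\}$$
is open in $K$ and contains $C$. Call $t\in(0,\delta]$ *admissible* for $x\in K$ if the set $B=\{y\in K:\|y-x\|<t\}$ has the following three properties:

- $\|V\|\le1/t$ on $B$;
- $\operatorname{diam}V(B)\le1$;
- $B\subset W$ or $B\cap C=\emptyset$.

The admissible numbers form an interval $(0,s(x)]$ with $s(x)>0$. If $t$ is admissible for $x$ and $\|x-y\|<t$, then $t-\|x-y\|$ is admissible for $y$. Thus $s$ is 1-Lipschitz, and
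$$F(x)=H(x)+s(x)^5V(x)$$
is continuous on $K$. For any $x^{\rm ref}\in C$, (2.6) gives
$$\langle F(x),x-x^{\rm ref}\rangle\ge d(x)^2-d(x)-\operatorname{diam}C.$$
So (a) holds.

*Step 2: there is no solution.* Call $x\in K$ *inner* if $d(x)\le s(x)^3$, and *outer* otherwise. Let $x^*\in F_K(x)$. For $z\in C$ and $n\in N_K(x)$, we have
$$\langle H(x)+n,x-z\rangle\ge d(x)^2.\tag{2.7}$$
An inner point belongs to $W$, by the third admissibility condition. Testing $x^*$ on $x-z$, with $z$ from the definition of $W$, gives
$$\|x^*\|>Ms(x)^5\qquad(x\text{ inner}).\tag{2.8}$$
At an outer point, $\|s(x)^5V(x)\|\le s(x)^4\le\delta d(x)$. Testing $x^*$ on $x-Px$ gives
$$\|x^*\|\ge(1-\delta)d(x)>0\qquad(x\text{ outer}).\tag{2.9}$$
Hence (c) fails.

*Step 3: $F$ is $\varepsilon$-pseudomonotone.* Otherwise there are $x,y\in K$ with $t=\|x-y\|>0$, and $x^*\in F_K(x)$, $y^*\in F_K(y)$, such that
$$\langle x^*,y-x\rangle\ge\varepsilon\|x^*\|t,\qquad\langle y^*,x-y\rangle\ge\varepsilon\|y^*\|t.\tag{2.10}$$
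If $x$ is outer, then (2.9) and (2.10) give $\langle H(x),y-x\rangle\ge(\varepsilon-2\delta)d(x)t$. By (2.6),
$$d(y)\ge d(x)+6\delta t\qquad(x\text{ outer}).\tag{2.11}$$
The same holds with $x$ and $y$ interchanged, so the two points cannot both be outer. Assume that $x$ is inner, and write $s=s(x)\le1/8$.

Suppose first that $t\le s^2$. Then $|s(y)^5-s^5|\le5(s+s^2)^4s^2\le9s^6$. By admissibility,
$$\|s^5V(x)-s(y)^5V(y)\|\le s^5+9s^6\|V(y)\|\le10s^5.$$
Using (2.8), (2.10) and the monotonicity of $H$, we obtain the contradiction
$$11s^5t\le\langle F(x),y-x\rangle+\langle F(y),x-y\rangle\le10s^5t.$$

Therefore $t>s^2$ and $d(x)\le\delta t$. By (2.11) with the roles exchanged, $y$ is inner too. The preceding argument then gives $t>s(y)^2$ and $d(y)\le\delta t$. From (2.7), (2.10) and (2.8),
$$s^5\langle V(x),Py-x\rangle\ge\langle x^*,Py-x\rangle\ge(\varepsilon-\delta)\|x^*\|t\ge9s^5t.$$
Since $\|V(x)\|d(x)\le s^2<t$, it follows that $\langle F_0(Px),Py-Px\rangle\ge8t$. Symmetrically, $\langle F_0(Py),Px-Py\rangle\ge8t$. Adding these inequalities and using (2.1), we get
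$$16t\le\|Px-Py\|\le(1+2\delta)t,$$
which is impossible. □

*Remark 2.1* A requirement stronger than (1.1) puts the whole defect in the conclusion:
$$\langle F(y),x-y\rangle\ge0\ \Longrightarrow\ \langle x^*,x-y\rangle\ge-\varepsilon\|x^*\|\|x-y\|\quad\forall x^*\in F_K(x).\tag{2.12}$$
Take $M=1/\varepsilon$ in Lemma 2.1. By (2.2), every element of $F_0(x)+N_C(x)$ has norm greater than $1/\varepsilon$. By (2.1), the unsolvable problem $\mathrm{VI}(C,F_0)$ then satisfies (2.12). It satisfies (a) because $C$ is bounded.

## 3 VIs and GVIs with potential operators

We call $\Phi$ a *potential operator* if its values are bounded, closed and convex, and there is a lower semicontinuous $f:K\to\mathbb R$ such that
$$\liminf_{t\downarrow0}\frac{f(x+t(y-x))-f(x)}t\le\max_{x^*\in\Phi(x)}\langle x^*,y-x\rangle\quad\forall x,y\in K.\tag{3.1}$$
Lower semicontinuity refers to the norm topology. Gâteaux derivatives of lower semicontinuous functions are potential operators. So are Clarke subdifferentials of locally Lipschitz functions.

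The *Kottman constant* [14] is
$$\kappa(X)=\sup\Big\{\inf_{i\ne l}\|v_i-v_l\|:\ (v_i)_{i\ge1}\subset X,\ \|v_i\|\le1\Big\}\le2.$$
It equals $\sqrt2$ for infinite-dimensional Hilbert spaces and $2^{1/p}$ for $\ell_p$ [7,14].

**Theorem 3.1** *Let $\Phi$ be a potential operator, and let $\varepsilon\in[0,1)$ satisfy $\varepsilon\kappa(X)<1$.*

(i) *If $\Phi$ is $\varepsilon$-quasimonotone, then each of* (a), (b) *and* (a$_\varepsilon$) *implies* (c).

(ii) *If $\Phi$ is $\varepsilon$-pseudomonotone, then* (a$_\varepsilon$) *and* (c) *are equivalent.*

The proof rests on two lemmas. In both, $\Phi$ is a potential operator, $f$ is as in (3.1), and no monotonicity is assumed.

**Lemma 3.1** *Let $D\subset K$ be closed and convex, and let $g:X\to[0,\infty)$ be convex and 1-Lipschitz. For $c>\inf_Df$, put $d_g(c)=\inf\{g(y):y\in D,\ f(y)<c\}$. Suppose that $\eta>0$, $z\in D$, $f(z)<c$ and $g(z)<d_g(c)+\eta^2$. Then there are $x\in D$, $\mu>0$, $u\in\mu\Phi(x)+N_D(x)$ and $j\in\partial g(x)$ such that*
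$$\|x-z\|\le\eta,\qquad\|u+j\|\le\eta.$$

*Proof* Let $\omega(t)=(d_g(c)+1)e^{\lambda(t-c)}$. Choose $\lambda>0$ so large that $h=g+\omega\circ f$ satisfies $h(z)<d_g(c)+\eta^2$. The function $h$ is lower semicontinuous, and $h\ge d_g(c)$ on $D$. Ekeland's principle gives $x\in D$ with $\|x-z\|\le\eta$ that minimizes $h+\eta\|\cdot-x\|$ on $D$. With $\mu=\omega'(f(x))>0$, (3.1) yields
$$g'(x;y-x)+\mu\max_{x^*\in\Phi(x)}\langle x^*,y-x\rangle+\eta\|y-x\|\ge0\quad\forall y\in D.$$
The left-hand side is a continuous convex function of $y$ that vanishes at $x$. The conclusion follows from the Moreau–Rockafellar sum rule. □

**Lemma 3.2** *Suppose that* (c) *fails, and that either* (b) *holds or* (a$_\varepsilon$) *holds for some $\varepsilon<1$. For every $\delta\in(0,1/4)$ there are $\rho>0$, $q\in X$, points $\bar z,x_i\in K$, and positive multiples $u_i$ of elements of $\Phi_K(x_i)$, such that*
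$$x_i\rightharpoonup\bar z,\quad\|x_i-q\|\to\rho,\quad\limsup_i\|u_i\|\le1,\quad\liminf_i\langle u_i,\bar z-x_i\rangle\ge(1-2\delta)\rho.\tag{3.2}$$

*Proof* Put $D=K\cap\bar\Omega$ in case (b), and $D=K$ in case (a$_\varepsilon$). Let $m=\inf_Df\in[-\infty,\infty)$, and define
$$r(q)=\sup_{c>m}\ \inf\{\|y-q\|:y\in D,\ f(y)<c\},\qquad q\in X.$$

*Step 1: $r$ is finite and positive.* Finiteness is clear in case (b). In the other case, choose $\eta\in(0,1)$ with $1-\eta>\varepsilon(1+\eta)$. For any $c>m$, apply Lemma 3.1 to $g=\|\cdot-x^{\rm ref}\|$ and to any $z$ satisfying its hypotheses. If the resulting $x$ differs from $x^{\rm ref}$, then
$$\langle u,x-x^{\rm ref}\rangle\le-(1-\eta)\|x-x^{\rm ref}\|<-\varepsilon\|u\|\|x-x^{\rm ref}\|.$$
Thus $z$ lies within distance 1 of the bounded set $L_\varepsilon(\Phi,x^{\rm ref})\cup\{x^{\rm ref}\}$, whatever $c$ is. So $r(x^{\rm ref})<\infty$, and $r$ is finite and 1-Lipschitz.

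If $r(q)=0$, then $q$ is the norm limit of a minimizing sequence, and so it minimizes $f$ on $D$. By (3.1) and the sum rule, $q$ solves $\mathrm{GVI}(D,\Phi)$. In view of Lemma 1.1, this contradicts the failure of (c). Hence $r>0$.

*Step 2: a center and a modified distance.* Ekeland's principle, applied to $r+\delta\|\cdot-x^{\rm ref}\|$, gives $q\in X$ such that
$$r(w)+\pi(w)\ge r(q)=:\rho\quad\forall w\in X,\tag{3.3}$$
where
$$\pi(w)=\delta\big(\|w-x^{\rm ref}\|+\|w-q\|-\|q-x^{\rm ref}\|\big).$$
The function $\pi$ is convex and vanishes at $x^{\rm ref}$. It satisfies $0\le\pi(w)\le2\delta\|w-q\|$.

Choose $z_k\in D$ with $f(z_k)\to m$ and $\|z_k-q\|\to\rho$. By reflexivity we may assume that $z_k\rightharpoonup\bar z\in D$. Then $\|\bar z-q\|\le\rho$. Put
$$E=\operatorname{conv}\{x^{\rm ref},q,\bar z\},\qquad g(x)=\min_{w\in E}\big(\|x-w\|+\pi(w)\big).$$
The function $g$ is nonnegative, convex and 1-Lipschitz, and
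$$g\le\|\cdot-q\|,\qquad g(x^{\rm ref})=0,\qquad g(\bar z)\le2\delta\rho.\tag{3.4}$$

We claim that $d_g(c)\uparrow\rho$ as $c\downarrow m$. The sequence $(z_k)$ shows that $d_g(c)\le\rho$. If the limit were $\rho'<\rho$, there would be $y_k\in D$ and $w_k\in E$ with
$$f(y_k)\to m,\qquad\|y_k-w_k\|+\pi(w_k)\to\rho'.$$
A cluster point $w$ of $(w_k)$ in the compact set $E$ would satisfy $r(w)+\pi(w)\le\rho'$, contrary to (3.3).

*Step 3: the sequences.* For each $i$, choose $c_i>m$ with $d_g(c_i)>\rho-1/(2i^2)$. Then choose increasing indices $k_i$ with $f(z_{k_i})<c_i$ and $g(z_{k_i})<\rho+1/(2i^2)$. Lemma 3.1 with $\eta=1/i$ provides $x_i$, $\mu_i$, $u_i$ and $j_i$. They satisfy the first three relations in (3.2), and $g(x_i)\to\rho$. Since $j_i\in\partial g(x_i)$ and $\|u_i+j_i\|\to0$,
$$\liminf_i\langle u_i,w-x_i\rangle\ge\rho-g(w)\quad\forall w\in X.\tag{3.5}$$
Taking $w=\bar z$ gives the last relation in (3.2).

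It remains to check that $u_i\in\mu_i\Phi_K(x_i)$. This is immediate if $D=K$. In case (b), $x_i\in\partial\Omega$ would imply $\langle u_i,x^{\rm ref}-x_i\rangle\le0$. By (3.4) and (3.5) with $w=x^{\rm ref}$, this happens for only finitely many $i$. We discard those terms. For the others $x_i\in\Omega$, so $N_D(x_i)=N_K(x_i)$. □

*Proof of Theorem 3.1* (i) Suppose that (b) or (a$_\varepsilon$) holds and (c) fails. Fix $\delta\in(0,1/4)$ and apply Lemma 3.2. We may assume that $u_i\rightharpoonup u$, $\|u_i\|\le1+\delta$ and $\|x_i-q\|\le(1+\delta)\rho$. For fixed $i$,
$$\lim_l\langle u_i,x_l-x_i\rangle=\langle u_i,\bar z-x_i\rangle,\qquad\liminf_l\langle u_l,x_i-x_l\rangle\ge(1-2\delta)\rho+\langle u,x_i-\bar z\rangle.$$
Both right-hand sides exceed $(1-3\delta)\rho$ for large $i$. An inductive choice of a subsequence therefore gives
$$\langle u_i,x_l-x_i\rangle>(1-3\delta)\rho\quad\text{for all }i\ne l.$$
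By $\varepsilon$-quasimonotonicity, at least one of $\langle u_i,x_l-x_i\rangle$ and $\langle u_l,x_i-x_l\rangle$ is at most $\varepsilon(1+\delta)\|x_i-x_l\|$. On the other hand,
$$\inf_{i\ne l}\|x_i-x_l\|\le\kappa(X)(1+\delta)\rho.$$
Hence $1-3\delta\le\varepsilon\kappa(X)(1+\delta)^2$, which is false for small $\delta$.

(ii) If $y$ is a solution, then (1.1) with $y^*=0$ shows that $L_\varepsilon(\Phi,y)$ is empty. The converse follows from (i). □

Under the one-sided condition (2.12), every angle below $\pi/2$ is allowed in a familiar class of spaces. The space $X$ has the *nonstrict Opial property* if $x_i\rightharpoonup\bar z$ implies
$$\limsup_i\|x_i-\bar z\|\le\limsup_i\|x_i-q\|\quad\forall q\in X.$$
Hilbert spaces and the spaces $\ell_p$, $1<p<\infty$, have this property [18]. We call $F$ *hemicontinuous* if $t\mapsto\langle F(x+t(y-x)),y-x\rangle$ is continuous on $[0,1]$ for all $x,y\in K$.

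**Theorem 3.2** *Let $X$ have the nonstrict Opial property. Let $F:K\to X^*$ be a hemicontinuous potential operator satisfying* (2.12) *for some $\varepsilon\in[0,1)$. Then* (a) $\Rightarrow$ (b) $\Rightarrow$ (c) $\Leftrightarrow$ (a$_\varepsilon$).

*Proof* Condition (2.12) implies (1.1), so (c) implies (a$_\varepsilon$) as before. Suppose that (b) or (a$_\varepsilon$) holds and (c) fails. Apply Lemma 3.2 with $2\delta<1-\varepsilon$.

Since $\bar z$ is not a solution, there is $y\in K$ with $\langle F(\bar z),y-\bar z\rangle<0$. For small $t>0$, the point $y_t=\bar z+t(y-\bar z)$ satisfies $\langle F(y_t),\bar z-y_t\rangle>0$. Hence $\langle F(y_t),x_i-y_t\rangle>0$ for large $i$, and (2.12) gives
$$\langle u_i,y_t-x_i\rangle\le\varepsilon\|u_i\|\|y_t-x_i\|.$$
Letting $i\to\infty$ and then $t\downarrow0$, we obtain
$$(1-2\delta)\rho\le\varepsilon\limsup_i\|x_i-\bar z\|\le\varepsilon\rho,$$
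a contradiction. □

Theorem 2.1 and Remark 2.1 show that the potential cannot be dropped from either theorem. *Can the bound $\varepsilon\kappa(X)<1$ be improved?* The next two examples show that it cannot when $X=\ell_p$. In both, $K=X=\ell_p$ with $1<p<\infty$, and $x^\pm$ denote the coordinatewise positive and negative parts of $x$.

**Example 3.1** ((a$_\varepsilon$) $\not\Rightarrow$ (c) for $\varepsilon=2^{-1/p}$) Let $\psi(t)=2t^p-t^{2p}$ on $[0,1]$, with $\psi=0$ to the left and $\psi=1$ to the right of this interval. Let $\sigma(t)=\exp(-((1-t)^+)^2)$. Both functions are nondecreasing and of class $C^1$. Moreover, $|\psi'(t)|\le2p|t|^{p-1}$ and $\sigma'$ is bounded. Therefore
$$\Theta(x,c)=e^{-c}+\sum_{n\ge1}\psi(n-c)\big(\psi(x_n)+2^{-n}\sigma(x_n)\big)$$
is of class $C^1$ on $\ell_p\times\mathbb R$.

We have $\partial_c\Theta<0$, $\Theta(x,0)>1$, and $\Theta(x,c)\to0$ as $c\to\infty$. So the equation $\Theta(x,\tau(x))=1$ defines a positive $C^1$ function $\tau$. Its derivative $v(x)=\partial_x\Theta/|\partial_c\Theta|$ has nonnegative coordinates, and its support is exactly
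$$S(x)=\{n:n>\tau(x),\ x_n<1\}\ne\emptyset.$$
Since $\psi(t)\ge t^p$ on $[0,1]$, the indices $n\in S(x)$ with $n\ge\tau(x)+1$ contribute at most 1 to $\sum_{n\in S(x)}(x_n^+)^p$. There is at most one further index in $S(x)$. Thus
$$\|x^+1_{S(x)}\|\le2.\tag{3.6}$$

The continuous potential operator $F=-v$ has no zero. By (3.6), $\langle F(x),x\rangle\ge-2\|F(x)\|$. Hence $L_\varepsilon(F,0)$ lies in the ball of radius $2/\varepsilon$ about the origin.

To verify (1.1), let $x\ne y$ and $e=(x-y)/\|x-y\|$. If $\langle F(y),e\rangle\ge\varepsilon\|F(y)\|$, then $\|e^-\|\ge\varepsilon$. Since $\|e^+\|^p+\|e^-\|^p=1=2\varepsilon^p$, we get $\|e^+\|\le\varepsilon$. Therefore $\langle F(x),e\rangle\ge-\varepsilon\|F(x)\|$.

**Example 3.2** ((a) $\not\Rightarrow$ (c) for $2^{-1/p}<\varepsilon<1$) Keep the preceding notation. For large $R$, put
$$f(x)=\big((\|x\|-R)^+\big)^2-\big(1-\psi(\|x\|-R)\big)\tau(x).$$
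This is a $C^1$ function. Its derivative has the form
$$F(x)=A(x)\nu(x)-B(x)\hat v(x),$$
where $\hat v=v/\|v\|$ and $\nu(x)_n=\operatorname{sgn}(x_n)(|x_n|/\|x\|)^{p-1}$, with $\nu(0)=0$. The coefficients $A$ and $B$ are nonnegative. We have $A(x)>0$ exactly when $\|x\|>R$, and $B(x)>0$ exactly when $\|x\|<R+1$. In particular, (a) holds with $x^{\rm ref}=0$.

Put $\beta=(2/R)^{p-1}$ and assume $\beta<1/2$. If $\|x\|>R$, then $\nu''=\nu(x)^+1_{S(x)}$ has norm at most $\beta$, by (3.6). The vectors $\nu(x)-\nu''$ and $-\hat v(x)$ have no coordinates of opposite signs. It follows that
$$\|F(x)\|\ge(1-2\beta)\max\{A(x),B(x)\}>0.\tag{3.7}$$
This inequality is obvious when $\|x\|\le R$. So (c) fails.

Let $u=F/\|F\|$, $x\ne y$ and $e=(y-x)/\|y-x\|$. We show that
$$\min\{\langle u(x),e\rangle,\ -\langle u(y),e\rangle\}\le2^{-1/p}+o(1)\tag{3.8}$$
uniformly in $x,y$ as $R\to\infty$. This proves (1.1) for large $R$.

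If one of the norms is at least $R+1$, we may assume that $\|x\|\ge\|y\|$. Then $u(x)=\nu(x)$ and $\langle u(x),e\rangle\le0$. So let both norms be less than $R+1$.

Suppose that $\|x-y\|\ge\sqrt R$. If $A(x)>0$, then
$$\langle\nu(x),e\rangle\le\frac{\|y\|-\|x\|}{\|y-x\|}\le R^{-1/2}.$$
Using (3.7), and arguing in the same way for $y$, we get
$$\langle u(x),e\rangle\le\frac{R^{-1/2}+\|e^-\|}{1-2\beta},\qquad-\langle u(y),e\rangle\le\frac{R^{-1/2}+\|e^+\|}{1-2\beta}.$$
These inequalities give (3.8).

Suppose finally that $\|x-y\|<\sqrt R$, and let $Z=\{n:u_n(x)>0>u_n(y)\}$. If $n\in Z$, then $\|x\|>R$, $x_n>0$ and $0<F_n(x)\le A(x)\nu(x)_n$. Moreover, either $y_n\le0$ or $n\in S(y)$. By (3.6), $\|x1_Z\|\le\sqrt R+2$. Hence
$$\|u(x)1_Z\|\le\beta':=\frac1{1-2\beta}\Big(\frac{\sqrt R+2}R\Big)^{p-1}=o(1).$$
Likewise $\|u(y)1_{Z'}\|\le\beta'$ for $Z'=\{n:u_n(y)>0>u_n(x)\}$. The sets
$$I=\{n\notin Z:u_n(x)e_n>0\},\qquad I'=\{n\notin Z':u_n(y)e_n<0\}$$
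are disjoint, and
$$\langle u(x),e\rangle\le\|e1_I\|+\beta',\qquad-\langle u(y),e\rangle\le\|e1_{I'}\|+\beta'.$$
One of $\|e1_I\|$ and $\|e1_{I'}\|$ is at most $2^{-1/p}$. This proves (3.8).

The last example shows that (a$_\varepsilon$) cannot be replaced by (a) in the equivalences, for any $\varepsilon>0$.

**Example 3.3** ((c) $\not\Rightarrow$ (a)) Let $0<\varepsilon<1$, and let $K=X$ be the Hilbert space $\mathbb R\times\ell_2$. Put
$$G(t,\xi)=t-\tfrac\varepsilon2\sqrt{1+\|\xi\|^2},\qquad f=\tfrac12G^2,\qquad F=G\nabla G.$$
Then $\|\nabla G\|\ge1$, and any two values of $\nabla G$ differ by at most $\varepsilon$.

Suppose that $\langle F(x),y-x\rangle>\varepsilon\|F(x)\|\|y-x\|$. Then $G(x)\ne0$, and $\langle\nabla G(z),y-x\rangle$ has the sign of $G(x)$ for every $z$. So $G(y)$ has the same sign, and $\langle F(y),y-x\rangle>0$. This proves (2.12).

The solution set $\{G=0\}$ is nonempty, but it is neither convex nor weakly sequentially closed. Hence $f$ is not weakly lower semicontinuous, and $F$ is pseudomonotone neither in Karamardian's sense nor in Brézis's.

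Given $x^{\rm ref}=(t_0,\xi_0)$, take $x=(t,\xi)$ with $\xi\perp\xi_0$. Then
$$\langle F(x),x-x^{\rm ref}\rangle=G(x)\big(G(x)+k(\xi)\big),\qquad k(\xi)=\frac{\varepsilon}{2\sqrt{1+\|\xi\|^2}}-t_0.$$
For large $\|\xi\|$ we have $k(\xi)\ne0$, and we can choose $t$ with $G(x)=-k(\xi)/2$. Thus $L_<(F,x^{\rm ref})$ is unbounded.

*Remark 3.1* Theorem 3.1 applies in every reflexive space when $\varepsilon<1/2$. Letting $p\downarrow1$ in Example 3.2 shows that $1/2$ cannot be replaced by a larger universal constant. Two questions are not settled here: whether $1/\kappa(X)$ is optimal in each individual infinite-dimensional reflexive space, and whether (a) implies (c) for potential operators in $\ell_p$ at the single value $\varepsilon=2^{-1/p}$.
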